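# Implication and Refinement in Model Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Laag and Nienhuys-Cheng [17] have given a refinement operator that leads from a reduced sentence to every reduced sentence that it properly subsumes. In this article we pass from subsumption to logical implication. For every first order language with finitely many symbols and without equality, we define an operator on reduced sentences whose single steps are decidable, and which leads from a sentence to exactly its reduced logical consequences, in at most two steps. Its inverse is a generalization operator that is complete for implication. The steps need not be proper, and the intermediate sentence may be long and need not be Horn. We show that in one fixed language all three concessions are unavoidable. Finally, we give a version without loops that is complete for proper implication, and we extend the result to background theories for which the consequences of acyclic sentences are decidable.

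## 1 Introduction

In Shapiro's approach to model inference [16], a refuted hypothesis is replaced by some of its logical consequences. A refinement operator supplies these consequences. The operator has to be computable, and every sentence that may be needed has to be reachable by applying it repeatedly. Shapiro worked with the reduced sentences of Plotkin [14]. Van der Laag and Nienhuys-Cheng showed that his operator misses some of them, and they replaced it by an operator $\rho_{\mathrm r}$. Their main result [17, Theorem 13] is that a $\rho_{\mathrm r}$-chain leads from $p$ to $q$ whenever $p$ and $q$ are reduced and $p$ properly subsumes $q$.

As they point out, this leaves out the consequences of $p$ that $p$ does not subsume. Such consequences arise with recursive hypotheses. They are hard to include because implication between sentences is undecidable [7, 15]. The known ways around this difficulty allow an unbounded resolution derivation in one step, replace implication by a decidable approximation, or refine whole theories instead of sentences. We discuss them in Sect. 5.

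In this article we show that the full implication ordering can be searched with decidable steps, holding one reduced sentence at a time. For any finite language without equality we define a computable operator $\rho_{\mathrm e}$ such that, for reduced $p$ and $q$,

$$p \text{ implies } q \quad\text{iff}\quad \text{a } \rho_{\mathrm e}\text{-chain of at most two steps leads from } p \text{ to } q .$$

The chain ends in $q$ itself, and not merely in a sentence with the same models. Therefore it can also be followed upwards, from $q$ to $p$.

The proof rests on two alternatives. If the part of $p$ that does not fold into $q$ is acyclic, then we can decide whether $p$ implies $q$. If that part contains a cycle and $p$ implies $q$, then arbitrarily long reduced sentences lie between $p$ and $q$. One of them is longer than the proof of the implication, and a bounded search verifies both steps through it. Hiding a proof in a long formula is Craig's trick [2]. The difficulty is that reduction removes ordinary padding. For Horn sentences this difficulty cannot be overcome: we give a finite language in which no computable and sound operator on reduced Horn sentences is complete for implication, not even up to logical equivalence.

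Two properties of $\rho_{\mathrm r}$ are lost. A step of $\rho_{\mathrm e}$ may lead to a logically equivalent sentence, and a chain may leave the size bound of its end points. We prove that in general no computable operator that is complete for implication retains either property. Our results concern computability, and we make no claim about efficiency.

The article is organized as follows. Sect. 2 collects the properties of implication and subsumption that we need. In Sect. 3 we determine what an operator for implication cannot do. In Sect. 4 we define $\rho_{\mathrm e}$, prove its completeness and remove its loops. Sect. 5 compares it with earlier operators. Sect. 6 treats generalization and background knowledge.

## 2 Implication, Subsumption and Cycles

Let $\mathcal L$ be a first order language without equality that has finitely many predicate and function symbols. Constants count as function symbols. A *sentence* is a finite set of literals, read as their universally quantified disjunction. We write $|p|$ for the number of literals of $p$, $\mathrm{var}(p)$ for its set of variables, and $\Box$ for the empty sentence. If $C$ and $D$ are sets of atoms, $C\leftarrow D$ is the sentence with positive literals $C$ and negated atoms $D$. A *Horn* sentence has at most one positive literal, and a *definite* sentence has exactly one.

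### 2.1 Implication with Few Instances

**Definition 1.** A sentence $p$ *subsumes* $q$ ($p\succeq q$) if $p\theta\subseteq q$ for some substitution $\theta$. We write $p\sim q$ if each subsumes the other, and $p\succ q$ if $p\succeq q$ but $q\not\succeq p$. A sentence is *reduced* if it subsumes none of its proper subsets.

We write $p\models q$ if $p$ logically implies $q$. The implication is *proper* if $q\not\models p$.

Subsumption is decidable, and $p\succeq q$ entails $p\models q$. Every sentence $p$ has a reduced subset $p'\sim p$, its *reduced form*. It is computable and unique up to renaming of variables [14]. We identify sentences that differ only by such a renaming.

By $p+q$ we denote the union of $p$ and $q$ after their variables have been renamed apart. It is logically equivalent to the disjunction of $p$ and $q$. Also, $p+q\succeq r$ iff $p\succeq r$ and $q\succeq r$ (see [12]).

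We use the complexity measure of [17]. The rsize of a literal is its number of symbol occurrences minus its number of distinct variables. Then $\mathrm{maxsize}(p)$ is the largest rsize of a literal of $p$, and $\mathrm{newsize}(p)=(\mathrm{maxsize}(p),|p|)$, compared componentwise. Only finitely many sentences have newsize $\le(k,m)$, and $p\succeq q$ entails $\mathrm{maxsize}(p)\le\mathrm{maxsize}(q)$.

**Definition 2.** For $n\ge1$ we write $p\vdash_n q$ if there are substitutions $\theta_1,\dots,\theta_n$ such that $q$ follows propositionally from $p\theta_1,\dots,p\theta_n$. Here distinct atoms, ground or not, are regarded as distinct propositional letters.

Clearly $p\vdash_n q$ entails $p\vdash_{n+1}q$.

**Lemma 3.**

1. *$p\models q$ iff $p\vdash_n q$ for some $n$.*
2. *Given $p$, $q$ and $n$, it is decidable whether $p\vdash_n q$.*
3. *If $p'\succeq p$, $p\vdash_n q$ and $q\succeq q'$, then $p'\vdash_n q'$.*
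4. *If $p\vdash_n q$, then $p+q\vdash_n q$.*

*Proof.* 1. This is Herbrand's theorem, applied after replacing the variables of $q$ by new constants.

2. Take $n$ copies of $p$ with disjoint new variables, and regard the variables of $q$ as constants. For each equivalence relation on the atoms of these copies and of $q$, compute a most general substitution that unifies every class. If it exists, apply it and test the propositional consequence. Suppose that some substitution $\theta$ witnesses $p\vdash_n q$. The most general unifier of the relation "identified by $\theta$" identifies exactly the same atoms as $\theta$, so it passes the test.

3. Let $p'\sigma\subseteq p$ and $q\tau\subseteq q'$. Substitution preserves propositional consequence, so $q'$ follows from the sentences $p'\sigma\theta_i\tau$.

4. The sentences $p\theta_i\cup q$ are instances of $p+q$. A truth assignment that satisfies all of them and falsifies $q$ would satisfy all $p\theta_i$, which is impossible. □

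### 2.2 Acyclic Sentences

**Definition 4.** The *incidence graph* of $p$ has the literals and the variables of $p$ as its vertices. It has one edge between a literal $L$ and a variable $x$ for each occurrence of $x$ in $L$. A *cycle of $p$* is a cycle in this graph, where two parallel edges count as a cycle. The *length* of a cycle is the number of literals on it. A sentence without cycles is *acyclic*.

*Example 1.* All ground sentences are acyclic, and so is $\{P(f(x))\}\leftarrow\{P(x)\}$. The sentence $\{P(x,x)\}$ has a cycle of length 1. The sentence $\{P(f(x),f(y))\}\leftarrow\{P(x,y)\}$ has a cycle of length 2.

The next lemma is proved by a filtration argument. It is close to known decidability results for set constraints [1] and for Horn clauses with tree-like variable dependencies [10].

**Lemma 5.** *Satisfiability of a finite set $S$ of acyclic sentences is decidable. Consequently, $S\models q$ is decidable for such $S$ and arbitrary sentences $q$.*

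*Proof.* Let $n$ be the number of occurrences of predicate and function symbols in $S$. We show that if $S$ has a model $M$, then it has a model with at most $2^n$ elements.

Let $p\in S$. Give each occurrence $e$ of a non-variable term in $p$ a new variable $z_e$, and put $z_e=e$ if $e$ is a variable. Let $\Phi_p$ consist of the following *constraints*:

- the equation $f(z_{e_1},\dots,z_{e_j})=z_e$, for each term occurrence $e=f(e_1,\dots,e_j)$;
- the complement of each literal of $p$, with every argument $e$ replaced by $z_e$.

Then $p$ is false in a structure iff $\Phi_p$ is satisfiable in it. The incidence graph of $\Phi_p$ arises from that of $p$ by expanding each literal into a tree, so it is a forest. In particular, no variable occurs twice in one constraint.

Root each component that contains a variable at a variable. For a constraint $c$ with parent $z$, let $\varphi_c(z)$ say that the variables below $c$ can be given values that satisfy $c$ and all constraints below $c$. For elements of $M$, put $a\approx b$ if $a$ and $b$ satisfy the same formulas $\varphi_c$, for all $p\in S$. There are at most $2^n$ classes.

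Let the domain of $M'$ contain one representative of each class. Predicates are restricted from $M$. A function is evaluated in $M$, and the result is replaced by its representative. Thus, if a tuple satisfies a constraint in $M'$, then a componentwise equivalent tuple satisfies it in $M$.

Suppose that an assignment $\alpha$ satisfies $\Phi_p$ in $M'$. We show by induction from the leaves that $\varphi_c(\alpha(z))$ holds in $M$ for every constraint $c$ with parent $z$. Choose $\beta$ that satisfies $c$ in $M$, with $\beta(z')\approx\alpha(z')$ for all variables $z'$ of $c$. Let $z'$ be a child of $c$, and $c'$ a child of $z'$. By induction $\varphi_{c'}(\alpha(z'))$ holds, and hence so does $\varphi_{c'}(\beta(z'))$. The variables below different $c'$ are distinct, so their values can be combined. This gives $\varphi_c(\beta(z))$, and hence $\varphi_c(\alpha(z))$.

Now combine the values at the roots in the same way. Constraints without variables have the same truth value in $M$ and $M'$. So $\Phi_p$ is satisfiable in $M$, a contradiction. Therefore $M'$ is a model of $S$.

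For the second statement, replace the variables of $q$ by new constants and add the complements of its literals to $S$ as ground unit sentences. □

### 2.3 Removing Short Cycles

The following is the sparse incomparability lemma of Nešetřil and Rödl [8], which Feder and Vardi [3] proved for relational structures. We repeat the probabilistic proof, because our sentences contain function symbols.

**Lemma 6.** *Let $s\not\succeq t$ and $g\ge1$. Then there is a sentence $s'$ without cycles of length $\le g$ such that $s'\succeq s$ and $s'\not\succeq t$.*

*Proof.* Let $\varepsilon=1/(2g)$ and let $N$ be large. For every $x\in\mathrm{var}(s)$ take new variables $x^1,\dots,x^N$. A *copy* of a literal $L\in s$ is obtained by replacing each occurrence of each variable $x$, separately, by one of the $x^i$. So a literal with $a$ variable occurrences has $N^a$ copies. If $a\le1$, we select all copies. If $a\ge2$, we select each copy independently with probability $N^{1-a+\varepsilon}$.

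We first count cycles of length $\ell\le g$. Fix the originals of the $\ell$ literals, with $a_1,\dots,a_\ell\ge2$ variable occurrences, and fix the two occurrences that the cycle uses in each. The number of ways to do this does not depend on $N$. There are at most $N^\ell$ choices for the variables on the cycle, and $\prod_i N^{a_i-2}$ choices for the other occurrences. The $\ell$ distinct copies are all selected with probability $\prod_iN^{1-a_i+\varepsilon}$. The product of these numbers is $N^{\ell\varepsilon}\le N^{1/2}$. By Markov's inequality, with probability tending to 1 there are fewer than $N$ cycles of length $\le g$.

Let $T$ be a finite non-empty set that contains all terms and subterms of $t$. Let $\phi$ map the new variables to $T$. For $x\in\mathrm{var}(s)$, let $x\psi$ be a most frequent value among the $x^i\phi$. Since $s\not\succeq t$, some $L\in s$ has $L\psi\notin t$. If $L$ has $a$ variable occurrences, then at least $(N/|T|)^a$ of its copies $K$ satisfy $K\phi=L\psi$.

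If $a\le1$, such a copy is selected, and it lies on no cycle. If $a\ge2$, the expected number of selected such copies is at least $cN^{1+\varepsilon}$, where $c>0$ depends only on $s$ and $T$. By Chernoff's bound, for large $N$ fewer than $N$ of them are selected with probability at most $\exp(-cN^{1+\varepsilon}/8)$. There are only $|T|^{N|\mathrm{var}(s)|}$ maps $\phi$. So with probability tending to 1 this happens for no $\phi$.

Take a selection with both properties, and obtain $s'$ by deleting one literal from each cycle of length $\le g$. Fewer than $N$ literals are deleted, so for every $\phi$ some $K\in s'$ has $K\phi\notin t$. A substitution that maps $s'$ into $t$ would map its variables into $T$. Hence $s'\not\succeq t$. Replacing every $x^i$ by $x$ shows that $s'\succeq s$. □

## 3 Limits of Refinement under Implication

### 3.1 Operators

**Definition 7.** An *operator* $\rho$ on a set $S$ of reduced sentences assigns to each $p\in S$ a set $\rho(p)\subseteq S$. A *$\rho$-chain* from $p$ to $q$ is a sequence $p=p_0,\dots,p_j=q$, $j\ge0$, with $p_i\in\rho(p_{i-1})$ for all $i\ge1$. The operator is

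- *computable* if the members of $\rho(p)$ of newsize $\le(k,m)$ can be computed from $p$, $k$ and $m$;
- *sound* if $q\in\rho(p)$ entails $p\models q$;
- *proper* if $q\in\rho(p)$ entails that $p$ properly implies $q$;
- *complete for implication* if there is a $\rho$-chain from $p$ to $q$ for all $p,q\in S$ with $p\models q$;
- *complete for proper implication* if such a chain exists whenever $p$ properly implies $q$.

Unless stated otherwise, $S$ is the set of all reduced sentences of $\mathcal L$.

Computability is meant as in [17, Definition 17]. It amounts to decidability of the relation $q\in\rho(p)$. That definition also requires every step to be a proper subsumption, which we have to drop.

*Example 2.* Let $p=\{P(f(x))\}\leftarrow\{P(x)\}$ and $q=\{P(f(f(x)))\}\leftarrow\{P(x)\}$, as in [17]. Then $p\models q$ and $p\not\succeq q$, so no $\rho_{\mathrm r}$-chain leads from $p$ to $q$.

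Going upwards from $q$ by subsumption, we do not even find a sentence that is logically equivalent to $p$. Suppose that $r\succeq q$ and $r\models p$. By Gottlob's lemma [4], the positive and the negative part of $r$ subsume those of $p$. So the literals of $r$ have the forms $P(y)$, $P(f(y))$ and $\neg P(z)$. Since $r\succeq q$, no variable occurs in both a positive and a negative literal. Take the natural numbers, with $f$ the successor function and $P=\{2,3,\dots\}$. There $p$ is true and $r$ is false, so $p\not\models r$.

### 3.2 Properness and Size

**Proposition 8.** *Suppose that implication between sentences of $\mathcal L$ is undecidable.*

1. *No computable proper operator is complete for proper implication.*
2. *Let $\rho$ be computable, sound and complete for implication. Then no computable function of $p$ and $q$ gives a bound on newsize within which a $\rho$-chain from $p$ to $q$ exists whenever $p\models q$. In particular, chains of at most one step do not suffice.*

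*Proof.* 1. Enumerating the chains of such an operator would enumerate all proper implications between reduced sentences. Now $p\not\models q$ iff $q$ properly implies the reduced form of $p+q$. So non-implication would be recursively enumerable. Implication is recursively enumerable by Lemma 3, so it would be decidable.

2. A search through the finitely many sentences within the bound would decide $p\models q$. □

### 3.3 Horn Sentences

Let $\mathcal L_0$ have a 4-place predicate $Q$, a 6-place predicate $U$, a 2-place function $f$, and constants $a$, $0$ and $1$.

**Theorem 9.** *Let $\rho$ be a sound operator on the reduced Horn sentences of $\mathcal L_0$. Suppose that for all such sentences $p$ and $q$ where $p$ properly implies $q$, some $\rho$-chain leads from a sentence logically equivalent to $p$ to a sentence logically equivalent to $q$. Then $\rho$ is not computable.*

We will construct pairs $p,q$ for which implication is undecidable, and between which no third Horn sentence lies. We start from the theorem of Marcinkowski and Pacholski [7]: it is undecidable whether a given definite sentence with two negative literals implies a given definite sentence.

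**Lemma 10.** *The following problem is undecidable. We are given terms $t_0,\dots,t_5$ over $f$ and $a$, where every variable of $t_0$ occurs in one of $t_1,\dots,t_5$. We are also given a finite set $D$ of ground terms and a ground term $d^*\notin D$, again over $f$ and $a$. Let $X$ be the least set that includes $D$ and contains $t_0\theta$ whenever it contains $t_1\theta,\dots,t_5\theta$. Is $d^*\in X$?*

*Proof.* In an instance of the problem of [7], replace the variables of the implied sentence by new constants. The question becomes whether a ground atom can be derived from finitely many ground atoms by ground instances of one rule with two premises.

Number the predicate and function symbols $h_1,h_2,\dots$, and choose distinct ground terms $n_1,n_2,\dots$ over $f$ and $a$. Code $h_i(e_1,\dots,e_j)$ as $f(n_i,f(e_1',\dots f(e_j',a)\dots))$, where $e_1',\dots,e_j'$ are the codes of the arguments and variables are left unchanged. Coding turns derivations into derivations. For the converse, decode a ground argument recursively if it has the displayed shape for a $j$-place function symbol $h_i$, and decode it as a fixed constant otherwise. This turns derivations with the coded rule into derivations with the original rule.

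So we may assume that the rule derives a term $e_0$ from terms $e_1,e_2$, all over $f$ and $a$. Let $D_0$ be the set of initial terms and $d_0$ the goal. We may also assume that $d_0\notin D_0$, and that $e_1\theta_0,e_2\theta_0\in D_0$ for some ground substitution $\theta_0$ on the variables of the rule. Otherwise the answer is immediate. With new variables $x,y,w_1,\dots,w_5$, put

$$t_0=f(e_0,f(x,y)),\qquad (t_1,\dots,t_5)=\big(f(e_1,w_1),\,f(e_2,w_2),\,f(w_3,e_0),\,f(w_4,x),\,f(w_5,y)\big).$$

Let $D=\{f(d,e)\mid d\in D_0,\ e\in\{a,e_0\theta_0\}\}$ and $d^*=f(d_0,f(a,a))$.

Every member of $X$ is a pair whose first component can be derived by the old rule. Applying the new rule with $\theta_0$ shows, by induction on terms, that every ground term over $f$ and $a$ is the second component of a member of $X$. Hence each application of the old rule can be imitated, with $a$ for $x$ and $y$. So $d^*\in X$ iff $d_0$ can be derived. □

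Fix an instance of Lemma 10. With new variables $u,v,x_i,y_i,z_i$, define

$$\begin{aligned}
B_0&=\{Q(0,d,1,0)\mid d\in D\}\cup\{U(1,b_1,\dots,b_5)\mid b_1,\dots,b_5\in\{0,1\}\},\\
B_1&=\{U(u,x_1,\dots,x_5),\ Q(u,z_1,z_2,z_3)\}\cup\{Q(x_i,t_i,u,y_i)\mid 1\le i\le5\},\\
B_2&=\{Q(v,d^*,v,y_0)\}.
\end{aligned}$$

Let $B=B_0\cup B_1\cup B_2$, and let

$$H=Q(1,t_0,u,v),\qquad G=Q(1,t_0,u,1),\qquad p=\{H\}\leftarrow B,\qquad q=\{G\}\leftarrow B.$$

The sets $B_1$ and $B_2$ have no variable in common. Also $\mathrm{var}(G)\subseteq\mathrm{var}(B_1)$ and $\mathrm{var}(H)\subseteq\mathrm{var}(B)$.

For a definite sentence $r=\{A\}\leftarrow C$ and a set $Y$ of atoms, let $\mathrm{cl}_r(Y)$ be the least set that includes $Y$ and contains $A\theta$ whenever it includes $C\theta$. The variables of $Y$ behave as constants here. By the least Herbrand model property, $r$ implies $\{A'\}\leftarrow Y$ iff $A'\in\mathrm{cl}_r(Y)$.

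Put $E=\mathrm{cl}_p(B)$. Every atom of $E-B$ is a $Q$-atom with first argument $1$, and $B$ contains no such atom. This has two consequences.

**(F1)** *If $B_1\theta\subseteq E$, then either $\theta$ fixes $\mathrm{var}(B_1)$, or $u\theta=1$ and $B_1\theta\not\subseteq B$.*

Indeed, the $U$-atom of $B_1$ is mapped to itself or into $B_0$. In the first case $u,x_1,\dots,x_5$ are fixed. Each of them is the first argument of exactly one $Q$-atom of $E$, so every atom of $B_1$ is fixed. In the second case $u\theta=1$, and $Q(u,z_1,z_2,z_3)\theta\notin B$.

**(F2)** *If $B_2\theta\subseteq E$, then either $\theta$ fixes $\mathrm{var}(B_2)$, or $v\theta=1$ and $B_2\theta\not\subseteq B$.*

Indeed, the atom of $B_2$ is the only $Q$-atom of $B$ whose first and third arguments are equal.

In particular, $B\theta\subseteq B$ entails that $\theta$ fixes $\mathrm{var}(B)$.

**Lemma 11.** *$p\models q$ iff $d^*\in X$. Moreover, $p\not\succeq q$ and $q\not\models p$.*

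*Proof.* Let $X'$ be the set of all $d$ such that $E$ contains an atom of the form $Q(\cdot,d,1,\cdot)$. The atoms of this form in $B$ contribute exactly $D$. Any other one is some $H\theta$ with $u\theta=1$, and is derived from atoms $Q(\cdot,t_i\theta,1,\cdot)$, $1\le i\le 5$. By induction, $X'\subseteq X$.

Conversely, let $t_1\theta,\dots,t_5\theta\in X'$. The atoms that witness this have first argument $0$ or $1$. Extend $\theta$ by $u/1$, and choose the values of the $x_i$ and $y_i$ according to these atoms. Map $Q(u,z_1,z_2,z_3)$ to $H$, which belongs to $E$, and leave $B_2$ fixed. Then $B\theta\subseteq E$, so $Q(1,t_0\theta,1,v)\in E$. Hence $X'=X$.

If $d^*\in X$, then $E$ contains an atom $Q(1,d^*,1,\cdot)$, because $d^*\notin D$. Mapping $B_2$ to this atom and fixing $B_1$ gives $G\in E$. If $G\in E$, then $G=H\theta$ with $B\theta\subseteq E$ and $v\theta=1$, so $B_2\theta$ shows that $d^*\in X'$. This proves the first statement.

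If $p\theta\subseteq q$, then $\theta$ fixes $\mathrm{var}(B)$, and so $H\theta=H\ne G$, a contradiction. Finally, all atoms of $\mathrm{cl}_q(B)-B$ have last argument $1$, so $H\notin\mathrm{cl}_q(B)$. □

Thus implication is undecidable in $\mathcal L_0$, and Proposition 8 applies to this language.

**Lemma 12.** *If $r$ is a Horn sentence with $p\models r\models q$, then $r\sim p$ or $r\sim q$.*

*Proof.* The sentence $p$ holds when all atoms are true. Hence so does $r$, and $r=\{A\}\leftarrow C$ is definite. Since $q$ is not a tautology, $A\notin C$.

We have $A\in\mathrm{cl}_p(C)-C$. A first and a last step of a derivation of $A$ give substitutions $\eta$ and $\theta$ with

$$B\eta\subseteq C,\qquad B\theta\subseteq\mathrm{cl}_p(C),\qquad H\theta=A.$$

In particular $B_0\subseteq C$. For every substitution $\lambda$ with $C\lambda\subseteq E$ we have $\mathrm{cl}_p(C)\lambda\subseteq E$, and so $A\lambda\in E$. Therefore $\mathrm{cl}_r(B)\subseteq E$. Since $G\in\mathrm{cl}_r(B)-B$, there are likewise substitutions $\sigma$ and $\tau$ with

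$$C\sigma\subseteq B,\qquad C\tau\subseteq E,\qquad A\tau=G.$$

Now $B\theta\tau\subseteq E$ and $H\theta\tau=G$, so $u\theta\tau=u$. By (F1), $B_1\theta\tau=B_1$. Hence $B_1\theta$ contains no $Q$-atom with first argument $1$. All atoms of $\mathrm{cl}_p(C)-C$ are of that kind, so $B_1\theta\subseteq C$.

Suppose that also $B_2\theta\subseteq C$. Then $p\theta\subseteq r$. Moreover $B\theta\sigma\subseteq B$, so $\theta\sigma$ fixes $\mathrm{var}(B)$, and $A\sigma=H$. Thus $r\sigma\subseteq p$, and $r\sim p$.

Otherwise the atom of $B_2\theta$ lies in $\mathrm{cl}_p(C)-C$. Then $v\theta=1$ and $A=G\theta$. The substitution that agrees with $\theta$ on $\mathrm{var}(B_1)$ and with $\eta$ on $\mathrm{var}(B_2)$ maps $q$ into $r$. Moreover $B_1\theta\sigma\subseteq B$, so by (F1) $\theta\sigma$ fixes $\mathrm{var}(B_1)$, and $A\sigma=G$. Thus $r\sigma\subseteq q$, and $r\sim q$. □

*Proof of Theorem 9.* Let $\hat p$ and $\hat q$ be the reduced forms of $p$ and $q$. Suppose that $d^*\in X$. By Lemma 11, $\hat p$ properly implies $\hat q$, so there is a chain as in the theorem. By soundness and Lemma 12, all its members are $\hat p$ or $\hat q$. The first is $\hat p$ and the last is $\hat q$, so $\hat q\in\rho(\hat p)$. Conversely, $\hat q\in\rho(\hat p)$ gives $p\models q$, and hence $d^*\in X$. A computable $\rho$ would therefore decide the problem of Lemma 10. □

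## 4 A Refinement Operator for Implication

The preceding section shows that a computable operator that is complete for implication must in general admit improper steps, long intermediate sentences, and sentences that are not Horn. We now show that this is enough. The language $\mathcal L$ is again arbitrary.

### 4.1 The Operator and Its Completeness

**Definition 13.** Let $p$ be reduced. Then $q\in\rho_{\mathrm e}(p)$ if $q$ is reduced, $q\ne p$, and at least one of the following holds:

$\rho_{\mathrm e}^1$: $p\vdash_n q$ for $n=|p|+|q|$.

$\rho_{\mathrm e}^2$: there is an acyclic $s\subseteq p$ such that $p\succeq q+s$ and $s\models q$.

Taking $s=\Box$ shows that every proper subsumption between reduced sentences is a $\rho_{\mathrm e}$-step. In particular, $\rho_{\mathrm r}(p)\subseteq\rho_{\mathrm e}(p)$.

**Theorem 14.** *The operator $\rho_{\mathrm e}$ is computable, sound and complete for implication. More precisely, let $p$ and $q$ be distinct reduced sentences with $p\models q$. Then $q\in\rho_{\mathrm e}(p)$, or there are reduced sentences $r$ with arbitrarily many literals such that*

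$$r\in\rho_{\mathrm e}(p)\quad\text{and}\quad q\in\rho_{\mathrm e}(r).$$

*These $r$ can be chosen logically equivalent to $q$, with $\mathrm{maxsize}(r)\le\max\{\mathrm{maxsize}(p),\mathrm{maxsize}(q)\}$.*

Call $s$ a *remainder* of $p$ with respect to $q$ if it is a minimal subset of $p$ such that $p\succeq q+s$. A remainder exists, since $p\succeq q+p$. The next two lemmas concern subsumption only. They adapt the way in which cycles are used to prove density in the homomorphism order of finite structures (see [9]).

**Lemma 15.** *Let $s$ be a remainder of $p$ with respect to $q$, and suppose that $s$ has a cycle. If $t\succeq s$ and $t$ has no cycle of length $\le|s|$, then $s\not\succeq q+t$.*

*Proof.* We may assume that $p$, $q$ and $t$ have disjoint sets of variables. Suppose that $s\theta\subseteq q\cup t$. Let $\pi$ act only on $\mathrm{var}(t)$, with $t\pi\subseteq s$. Let $\omega$ agree with $\theta\pi$ on $\mathrm{var}(s)$ and fix all other variables. Then $s\omega\subseteq q\cup s$ and $q\omega=q$.

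Put $s_0=s\omega-q$, a subset of $s$. We have $p\succeq q+s\succeq q+s_0$, so $s_0=s$ by minimality. Since $|s\omega|\le|s|$, it follows that $s\omega=s$ and $s\cap q=\emptyset$. A literal of $s\theta$ that lies in $q$ is fixed by $\pi$, and so would lie in $s\cap q$. Hence $s\theta\subseteq t$.

The substitution $\omega$ permutes the literals of $s$. So some power $\omega^k$, $k\ge1$, fixes each of them, and therefore fixes $\mathrm{var}(s)$. Thus $x\theta\pi\omega^{k-1}=x$ for all $x\in\mathrm{var}(s)$. It follows that $\theta$ maps distinct variables of $s$ to distinct variables. So $t$ includes a renamed copy of $s$, and has a cycle of length $\le|s|$. This is a contradiction. □

**Lemma 16.** *If some remainder of $p$ with respect to $q$ has a cycle, then there are reduced sentences $r$ with arbitrarily many literals such that $q\succeq r\succeq q+p$.*

*Proof.* Let $s$ be that remainder. We construct sentences $t_0,t_1,\dots$ that subsume $s$ and have no cycles of length $\le|s|$. Start with $t_0=\Box$.

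Given $t_j$, Lemma 15 shows that $s\not\succeq q+t_j$. By Lemma 6 there is an $s'\succeq s$ without cycles of length $\le|s|$ such that $s'\not\succeq q+t_j$. Put $t_{j+1}=t_j+s'$. This sentence subsumes $s$. It has no cycles of length $\le|s|$, because its two parts share no variable.

By construction,

$$q\ \succ\ q+t_1\ \succ\ q+t_2\ \succ\ \cdots,$$

and every member of this sequence subsumes $q+p$. The reduced forms are therefore pairwise distinct, and their maxsize is at most $\mathrm{maxsize}(q+p)$. Only finitely many sentences lie within any bound on newsize. So their numbers of literals are unbounded. □

The following example shows the kind of sentence that Lemma 16 provides.

*Example 3.* For $\ell\ge5$, let

$$p=\{P(f(x),f(y))\}\leftarrow\{P(x,y)\},\qquad q=\{P(f^\ell(x),f^\ell(y))\}\leftarrow\{P(x,y)\}.$$

Exactly $\ell$ instances of $p$ are needed to derive $q$, so $\rho_{\mathrm e}^1$ does not apply. The only remainder is $p$ itself, which has a cycle, so $\rho_{\mathrm e}^2$ does not apply either. Unwind this cycle $\ell$ times:

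$$t=\{\neg P(x_i,y_i),\ P(f(x_i),f(y_{i+1}))\mid i\in\mathbb Z/\ell\mathbb Z\}.$$

Then $t\succeq p$. Neither of $t$ and $q$ subsumes the other, and each is mapped into itself only by permutations of its variables. Both are connected and contain no ground term, so $r=q+t$ is reduced. It has $2\ell+2$ literals. By Lemma 3 we have $p\vdash_\ell r$ and $r\vdash_\ell q$. So $p,r,q$ is a $\rho_{\mathrm e}$-chain.

*Proof of Theorem 14.* Being reduced is decidable. Condition $\rho_{\mathrm e}^1$ is decidable by Lemma 3(2), and $\rho_{\mathrm e}^2$ is decidable by Lemma 5. So $\rho_{\mathrm e}$ is computable.

Condition $\rho_{\mathrm e}^1$ is sound by Lemma 3(1). Under $\rho_{\mathrm e}^2$, $p$ implies the disjunction of $q$ and $s$, and both of these imply $q$. So $\rho_{\mathrm e}$ is sound.

Now let $p\models q$ and $p\ne q$, and let $s$ be a remainder of $p$ with respect to $q$. Since $s\subseteq p$, we have $s\models q$. If $s$ is acyclic, then $q\in\rho_{\mathrm e}(p)$ by $\rho_{\mathrm e}^2$.

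Suppose that $s$ has a cycle. By Lemma 3(1), $p\vdash_n q$ for some $n$. Take any $r$ from Lemma 16 with $|r|>\max\{n,|p|,|q|\}$. Since $q\succeq r$, Lemma 3(3) gives $p\vdash_n r$. By Lemma 3(4) we have $q+p\vdash_n q$. Since $r\succeq q+p$, Lemma 3(3) gives $r\vdash_n q$. Because $n<|r|$, both steps satisfy $\rho_{\mathrm e}^1$.

Finally, $q\succeq r$ and $r\models q$, so $r$ is logically equivalent to $q$. The bound on $\mathrm{maxsize}(r)$ follows from $r\succeq q+p$. □

Thus only the second component of newsize, the number of literals, has to be raised along a chain. By Proposition 8, the number two cannot be lowered in any language in which implication is undecidable.

### 4.2 An Operator without Loops

In [17], properness ensures that a chain never returns to an earlier sentence. Every chain within a bound on newsize is therefore finite. Although we cannot have properness, we can keep this consequence of it. Let $\|p\|$ be the number of symbol occurrences in $p$.

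**Definition 17.** We put $q\in\rho_{\mathrm e}'(p)$ if $q\in\rho_{\mathrm e}(p)$ and there is no $\rho_{\mathrm e}$-chain from $q$ back to $p$ in which every member $r$ satisfies $\|r\|\le\|q\|$.

**Theorem 18.** *The operator $\rho_{\mathrm e}'$ is computable and sound, and no $\rho_{\mathrm e}'$-chain visits a sentence twice. If $p$ and $q$ are reduced and $p$ properly implies $q$, then a $\rho_{\mathrm e}'$-chain of at most two steps leads from $p$ to $q$.*

*Proof.* The added condition requires only a search through finitely many sentences. Soundness is inherited from $\rho_{\mathrm e}$.

Suppose that a chain returns to its starting point. Let $q$ be a member with $\|q\|$ maximal, and let $p$ precede it on the loop. The rest of the loop is a $\rho_{\mathrm e}$-chain from $q$ to $p$ of the kind that Definition 17 forbids.

A $\rho_{\mathrm e}$-step is retained if it is a proper implication, since then there is no chain back at all. It is also retained if it decreases $\|\cdot\|$. Let $p$ properly imply $q$. If $q\in\rho_{\mathrm e}(p)$, we are done. Otherwise take $r$ from Theorem 14 with $\|r\|>\|q\|$. The step from $p$ to $r$ is proper, because $r$ is logically equivalent to $q$. The step from $r$ to $q$ decreases $\|\cdot\|$. □

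## 5 Comparison with Earlier Operators

For subsumption, the operator $\rho_{\mathrm r}$ has advantages that $\rho_{\mathrm e}$ lacks. Its steps have a simple syntactic form, and its chains stay within any bound on newsize that holds for their end points. Both operators have to be restricted by newsize to give finite sets of refinements. Van der Laag and Nienhuys-Cheng [18] later proved that, already for subsumption, a complete and proper operator cannot in general have finite values.

The work closest to ours is that of Nienhuys-Cheng, van der Laag and van der Torre [11]. They decompose implication into a sequence of six orderings and describe upward and downward operators for each, including implication itself. The usual bridge from subsumption to implication is the Subsumption Theorem (see [12]): if $p\models q$ and $q$ is not a tautology, then some sentence derived from $p$ by resolution subsumes $q$. So one reaches all these consequences by allowing a step from $p$ to the reduced form of any sentence derived from $p$ by resolution. Such steps can be enumerated, but they cannot be decided.

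**Corollary 19.** *Given reduced Horn sentences $p$ and $q$ of $\mathcal L_0$, it is undecidable whether $q$ is the reduced form of a sentence derived from $p$ by resolution.*

*Proof.* Take the reduced forms of the sentences $p$ and $q$ of Sect. 3.3. If $p\models q$, then some $r$ derived from $p$ subsumes $q$. This $r$ is Horn, and $r\not\sim p$ because $p\not\succeq q$. By Lemma 12, $r\sim q$. Conversely, if such an $r\sim q$ exists, then $p\models q$. Now apply Lemmas 10 and 11. □

Theorem 9 shows that no other choice of steps helps, as long as Horn sentences are refined into Horn sentences only.

Idestam-Almquist [6] obtains a decidable relation, T-implication, by admitting only instances over a fixed finite set of terms. This relation approximates implication and is not transitive. Our condition $\rho_{\mathrm e}^1$ is of the same kind, except that it bounds the number of instances. Theorem 14 says that, together with the acyclic case, composing it once with itself gives implication exactly.

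Nienhuys-Cheng and de Wolf [13] give a complete operator for implication between *theories*. A theory can store the intermediate resolvents of a derivation next to its premises, which a single reduced sentence cannot do directly. To our knowledge, no computable and sound operator on all reduced sentences was previously known to be complete for implication.

The exact form of completeness matters here. If we ask only for a sentence that is logically equivalent to $q$, then downward refinement of general sentences is easy. For $p\models q$, the sentence $p+q$ is subsumed by $p$ and logically equivalent to $q$. This shortcut does not reach $q$ itself. By Theorem 9 it has no computable counterpart for Horn sentences, and by Example 2 it has no counterpart for generalization by subsumption.

## 6 Implication in a Wider Framework

### 6.1 Generalization Operators

In [17], $\rho_{\mathrm r}$ is inverted to obtain a generalization operator. In the same way, we put $p\in\delta_{\mathrm e}(q)$ iff $q\in\rho_{\mathrm e}(p)$. This relation is decidable, and reversing the chains of Theorem 14 gives the following.

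**Corollary 20.** *The operator $\delta_{\mathrm e}$ is computable. For reduced $p$ and $q$, we have $p\models q$ iff a $\delta_{\mathrm e}$-chain of at most two steps leads from $q$ to $p$.*

So $\delta_{\mathrm e}$ finds all reduced generalizations of a sentence under implication, including the recursive ones that subsumption misses. By Theorem 9, this is impossible in general if the search is confined to reduced Horn sentences.

### 6.2 Background Knowledge

Let $\Sigma$ be a finite set of closed first order formulas. They may contain equality and symbols outside $\mathcal L$. Write $p\models_\Sigma q$ if $\Sigma\cup\{p\}\models q$.

**Theorem 21.** *Suppose that $s\models_\Sigma q$ is decidable for acyclic $s$ and arbitrary $q$. Then there is a computable operator whose steps satisfy $\models_\Sigma$, and which leads in at most two steps from $p$ to $q$ whenever $p$ and $q$ are reduced and $p\models_\Sigma q$.*

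*Proof.* Effectively enumerate all pairs $(p_1,q_1),(p_2,q_2),\dots$ with $p_i\models_\Sigma q_i$. Redefine $p\vdash_n q$ to mean that

$$q_i\succeq q\quad\text{and}\quad p\succeq p_i+q\qquad\text{for some } i\le n.$$

This relation is decidable and increases with $n$. If it holds, then $p$ implies the disjunction of $p_i$ and $q$, so $p\models_\Sigma q$. Every enumerated pair $(p_i,q_i)$ satisfies it for $n=i$. Parts 3 and 4 of Lemma 3 follow from the transitivity of $\succeq$ and the properties of $+$. So Lemma 3 holds with $\models_\Sigma$ in place of $\models$.

Use this relation in $\rho_{\mathrm e}^1$, and use $\models_\Sigma$ in $\rho_{\mathrm e}^2$. Lemma 16 does not involve $\Sigma$, and the hypothesis of the theorem takes the place of Lemma 5. The proof of Theorem 14 now applies unchanged. □

By Lemma 5, the hypothesis holds for every finite set $\Sigma$ of acyclic sentences, and in particular for every finite ground theory.

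It also holds if all predicates have at most two places, the only function symbols are constants, and $\Sigma$ is written in two-variable logic with counting quantifiers. The negation of an acyclic sentence is then a conjunction of tree-shaped existential formulas, which can be written by reusing two variables. The negation of $q$ becomes a set of ground literals, and constants can be replaced by predicates that hold of exactly one element. Satisfiability in this logic is decidable [5].

## 7 Conclusions

In this article we extended the completeness theorem for reduced sentences from subsumption to logical implication, for finite languages without equality. The operator $\rho_{\mathrm e}$ has decidable steps and needs at most two of them. It can be inverted. It can also be freed from loops, and it then remains complete for proper implication. We showed that in general its steps cannot all be proper, that its intermediate sentences admit no computable size bound, and that they cannot all be Horn.

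We do not know whether the acyclic test $\rho_{\mathrm e}^2$ can be omitted when $\rho_{\mathrm e}^1$ is allowed a number of instances that is polynomial in $\|p\|+\|q\|$. This is a subject for further research.
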